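# Dated Fractional Ownership for Nested References: A Sound Translation, Complete for Owned Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borrowable fractional ownership types were proposed as a way to translate imperative programs into functional programs without references. The soundness theorem of that translation covers only integer references and programs without calls, and we show that it fails as stated. We introduce *dated ownership types*, in which a reference holds signed fractions that take effect when lifetimes end. They support nested references, recursive functions and acyclic recursive data. We prove a new translation sound for every well-typed program. It is also complete for programs that read only through references with positive ownership and whose alias annotations hold. A variant with address tags removes the second condition. For non-recursive data of bounded reference depth and given lifetime annotations, types can be inferred in polynomial time.

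**Keywords:** Automated program verification · Ownership types · Prophecy · Completeness

## 1 Introduction

Ownership types let a verifier treat a mutable cell as a local value. ConSORT [14] uses Boyland's fractions [2]: aliases divide the ownership of a cell, and an `alias` annotation lets them divide it again. RustHorn [10] uses Rust's borrows. It represents a mutable borrow by its current value and a *prophecy*, a guess of its final value that is checked when the borrow is released.

Nakayama, Matsushita, Sakayori, Sato and Kobayashi [11] combined the two in a type system that we call BFO. A BFO type, written here as ref(α, r; β, s), describes an integer reference of lifetime α that owns r and has lent s until β ends. Their translation replaces each reference by a pair of a value and a prophecy. Their main theorem [11, Thm. 2] states that a well-typed program without calls cannot fail if its translation cannot fail. They give no converse, and leave nested references and type inference open.

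That theorem cannot simply be extended, because Fig. 1 is a counterexample to it.

```
                     // BFO types                     translation of [11]
newlft α in
let x = mkref 0 in   // x:ref(α,1)                    x=⟨0,p⟩
newlft β in
let y = x in         // x:ref(α,½;β,½), y:ref(β,½)    y=⟨0,q⟩
let z = x in         // x:ref(α,0;β,½), z:ref(α,½)    z=⟨0,u⟩, x=⟨u,p⟩
endlft β;            // x:ref(α,½)                    assume 0=q
let v = *x in        //                               v=u
alias(x = z);        // x:ref(α,0), z:ref(α,1)        z=⟨u,u⟩, x=⟨u,p⟩
z := 1;              //                               z=⟨1,u⟩
endlft α;            //                               assume u=p, 1=u
ifz v then fail else v
```
**Fig. 1.** A well-typed BFO program that fails although its translation is safe. The values p, q and u are guessed.

The program reads v = 0 and fails. Its translation forces v = u = 1 and is safe. When x loses its last fraction, it takes the prophecy of z, which concerns the end of α. But x regains ownership at the end of β.

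We therefore attach a *date* to every fraction and every prophecy. The type ref(α, r; β, s) becomes

$$r\cdot\mathsf{now}\;+\;s\cdot\beta\;-\;(r+s)\cdot\alpha .$$

The reference has r now, receives s when β ends, and must give up r + s when α ends. The translation keeps one value for each term, namely the content of the cell at that date. Sharing, borrowing and merging become linear equations between such sums. For nested references, each term also carries its own content type.

Our contributions are:

1. A type system for fractional borrowing of nested references and acyclic recursive data, with its ownership invariant (Theorem 1). It embeds BFO under two well-formedness conventions (Proposition 1).
2. A translation that is sound for all well-typed programs, including recursive ones. It is complete when all reads are owned and all alias annotations hold. A variant with address tags needs only the first condition (Theorem 2).
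3. Polynomial-time type inference for non-recursive data of bounded reference depth, given the simple types and lifetime annotations (Theorem 3).

The translation passes no store: the representation of a variable depends only on its own type. To our knowledge, Theorem 2 is the first completeness result for such a translation that allows both borrowing and the merging of fractions.

Section 2 defines the language, Section 3 the type system and Section 4 the translation. Section 5 treats inference, Section 6 discusses related work and Section 7 concludes. The proofs are in the appendices.

## 2 Source Language

We extend the language of [11] with pairs, sums and nested references, and make the disposal of variables explicit.

### 2.1 Syntax

```
σ (shapes)      ::= int | σ × σ | σ ⊕ σ | ref σ
p (places)      ::= y | ⋆y
c (commands)    ::= x = o | x = _ | x = ⟨y,z⟩ | ⟨y,z⟩ = x | x = inᵢ y
                  | x = mkref y | x = p | x = peek y | z = (x := y)
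                  | x = f⟨β₁,…,βₖ⟩(y) | alias(x = p)
                  | cast x | drop x | newlft α | endlft α
e (expressions) ::= x | fail | c; e | ifz x then e else e
                  | case x of in₁ y → e | in₂ z → e
```

Shapes are simple types. They range over regular trees, so lists and trees are included. A program consists of a main expression and mutually recursive definitions f⟨α₁,…,αₖ⟩(x) = e. Bound names are distinct, as are the variables displayed in one command.

Here o is an arithmetic expression, and `x = _` reads an arbitrary integer *input*. The *exchange* `z = (x := y)` stores y in the cell x and binds z to the old content. Both `x = ⋆y` and `x = peek y` read a cell. The first will require ownership. The second reads an integer without ownership, which BFO permits.

### 2.2 Operational Semantics

Values are the finite terms v ::= n | a | ⟨v,v⟩ | inᵢ v. Addresses a are allocated in the order 0, 1, 2, …. A configuration consists of a heap H and a stack of frames, each with its own variables and remaining expression. A step executes one command, branch, call or return in the usual way.

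The commands `cast`, `drop`, `newlft` and `endlft` change no value. The expression `fail` leads to **Fail**. The command `alias(x = p)` does nothing if x and p hold the same value, and otherwise leads to **AliasFail**.

A *run* is a finite sequence of steps C₀ → ⋯ → C_N from the initial configuration that enters neither failure state. A heap is *acyclic* if no cell is reachable from its own content.

## 3 Type System

### 3.1 Syntax of Types

Types are the regular trees generated by

```
τ (types) ::= int | τ × τ | τ ⊕ τ | ref[(t₁,q₁,τ₁), …, (tₘ,qₘ,τₘ)]    (m ≥ 0)
t (dates) ::= now | α
```

A triple (t, q, τ) is an *entry*, and its *coefficient* q is a nonzero real number. Each reference type has an implicit shape ref σ, and all its content types have shape σ.

A *lifetime environment* L is a finite partial order of lifetime variables. We put now below all of them. A type is *well formed* under L if its lifetimes belong to L and all its entries dated now are positive.

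For example, an owner, a mutable borrow and its lender have the types

- own(τ) = ref[(now, 1, τ)],
- mut_β(τ) = ref[(now, 1, τ), (β, −1, τ)],
- lent_β(τ) = ref[(β, 1, τ)].

**Positions.** A *position* of τ is a finite walk from its root. Each step enters a component of a product, a summand, or the content of an entry. A position is *current* if all its entries are dated now. An *entry position* is one whose last step is an entry. Its *weight* is the coefficient of that entry multiplied by the signs of the earlier entries.

The *effective date* of an entry on a walk is the last date other than now met so far, including its own. It is now if there is no such date. The *trace* of a position lists its steps, with each entry replaced by its effective date. Let W_τ(u) be the total weight of the entry positions of τ with trace u.

**Definition 1 (Balance).** For types of the same shape, we write τ₁ + ⋯ + τₘ ≡ ρ₁ + ⋯ + ρₖ if $\sum_i W_{\tau_i}=\sum_j W_{\rho_j}$.

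Thus own(τ) ≡ mut_β(τ) + lent_β(τ). Also τ ≡ τ′ + τ′ when τ′ is τ with all coefficients halved.

Two further predicates control disposal and update. Each is the greatest predicate that satisfies its clause below, holds for int, and is checked componentwise on products and sums.

**Definition 2 (Settled).** The type ref[E] is *settled* under L if E can be partitioned into

- *singles* (t, q, τ), where q > 0 and τ is settled, and
- *slices* {(s, q, τ), (α, −q, τ)}, where q > 0, s ≤ α, and α ≤ γ for every lifetime γ in τ.

A typing fixes one such partition at each node concerned. The slices *of a settled type* are those reached through products, sums and singles.

**Definition 3 (Tight).** A reference type is *σ-tight* if ref σ is not a subtree of its shape, or if it has an entry dated now with σ-tight content. A shape counts as a subtree of itself.

If σ is finite, every type of shape σ is σ-tight. Tightness therefore restricts only recursive data.

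### 3.2 Typing Rules

A typing assigns to each program point a lifetime environment L and an environment of types well formed under L. Fig. 2 shows which bindings a command consumes and which it produces. Other bindings are unchanged. For the place ⋆y, the notation "⋆y : τ" means y : ref[(now, q, τ), E], with the same q and E before and after the command.

| Command | Before | After | Condition |
|---|---|---|---|
| `x = o`, `x = _` | | x : int | operands have type int |
| `x = ⟨y,z⟩` | y : τ, z : ρ | x : τ × ρ | |
| `⟨y,z⟩ = x` | x : τ × ρ | y : τ, z : ρ | |
| `x = inᵢ y` | y : τᵢ | x : τ₁ ⊕ τ₂ | |
| `x = mkref y` | y : τ | x : own(τ) | |
| `x = p` | p : τ | x : ρ₁, p : ρ₂ | τ ≡ ρ₁ + ρ₂ |
| `alias(x = p)` | x : τ₁, p : τ₂ | x : ρ₁, p : ρ₂ | τ₁ + τ₂ ≡ ρ₁ + ρ₂ |
| `cast x` | x : τ | x : ρ | τ ≡ ρ |
| `z = (x := y)` | x : ref[(now,1,τ), E], y : ρ | x : ref[(now,1,ρ), E], z : τ | τ and ρ have shape σ; ρ is σ-tight; no entry of E is dated now |
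| `x = peek y` | | x : int | y has shape ref int |
| `drop x` | x : τ | | τ is settled |

**Fig. 2.** Typing rules for commands.

The remaining rules are as follows.

- `newlft α` adds α to L as a minimal element, keeping the order on the old elements.
- `endlft α` requires that α is minimal and is not a parameter of the enclosing function. It removes α from L and replaces every binding x : τ by some x : ρ with τ[now/α] ≡ ρ.
- A function has a signature ∀α₁…αₖ : M. τ → ρ, where M orders its lifetime parameters. Its body starts with M and its argument of type τ. It may return x when the lifetime environment is M and the only binding is x : ρ.
- A call whose lifetime arguments give a monotone substitution θ from M to L consumes y : τθ and produces x : ρθ.
- `ifz` tests an integer. `case` consumes a sum and binds the chosen summand. `fail` is always well typed.

The main expression is typed as a body without parameters.

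Ending a lifetime enforces debts: τ[now/α] may have negative entries dated now, but ρ may not.

**Example 1.** Let Chain = int ⊕ own(Chain) and K = int ⊕ lent_β(Chain). The following function has type ∀β. mut_β(Chain) → mut_β(Chain). It returns a borrow of the last cell of a chain.

```
last⟨β⟩(y) =
  u = ⋆y;                        // u : int ⊕ ref[]
  case u of
    in₁ n → drop n; y
    in₂ r → drop r;
            x = ⋆y;              // x : int ⊕ mut_β(Chain),  ⋆y : K
            cast y; drop y;      // y is dropped at type mut_β(K)
            case x of in₁ m → fail | in₂ w → z = last⟨β⟩(w); z
```

The cast is balanced because Chain and K have the same traces and weights below an entry dated β.

### 3.3 Ownership Invariant

A current entry position of a variable's type can be followed from its value through the heap, provided the injections match. It *visits* the cell dereferenced by its last entry.

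**Theorem 1.** At every point of a run of a well-typed program, the heap is acyclic. For each cell, the current entry positions that visit it, taken over all variables of all frames, have total weight at most 1.

The proof is in Appendix A.

We read BFO with two conventions. Every type in a derivation is well formed, including the summands discarded by its variable rule. No function ends one of its own lifetime parameters. Fig. 1 satisfies both.

**Proposition 1.** Under these conventions, every well-typed BFO program elaborates to a well-typed program of our language with the same reachable failure states. The type ref(α, r; β, s) becomes

ref[(now, r, int), (β, s, int), (α, −r−s, int)],

with zero entries omitted. The elaboration uses `peek` only for reads at ownership 0.

The proof is in Appendix C.

## 4 Translation

### 4.1 Target Language

The target is a first-order functional language with integers, tuples, sums, recursive data types and `fail`. Its values are finite. The term `_` chooses an arbitrary value of a given type, and `assume` blocks an execution whose condition is false. There are no references.

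### 4.2 Translation Rules

A *representation* of a type is defined homomorphically for int, × and ⊕. A representation of ref[(t₁,q₁,τ₁), …, (tₘ,qₘ,τₘ)] is a tuple [w₁, …, wₘ], where wᵢ represents τᵢ. The component wᵢ stands for the content of the cell at date tᵢ.

We define a *plain* translation T(P) and a *tagged* translation T♯(P). In the tagged one, each such tuple also has an integer tag.

A position π is *defined* in a representation w if it follows the injections present in w. It then selects a subvalue w.π.

The *surface* of a source value or of a representation is obtained by replacing each outermost reference with a marker. The marker is a fixed symbol in the plain translation. In the tagged translation it is the address or the tag.

**Definition 4.** Representations w and w′ of two types of the same shape *agree* if the following holds. Whenever positions π and π′ have the same trace and are defined in w and w′ respectively, the roots of w.π and w′.π′ carry the same integer, injection or tag, if any.

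A representation of a settled type is *resolved* if the two components of each slice present in it are equal.

Induction on the length of the trace gives the following fact.

> **(Ag)** If w and w′ agree and π and π′ have the same trace, then π is defined in w exactly when π′ is defined in w′. In that case w.π and w′.π′ have the same surface.

Both predicates are computed by structural recursion. Agreement needs one function for each pair of type nodes and each effective date, so its code has polynomial size.

A *transfer* is a balance τ₁ + ⋯ + τₘ ≡ ρ₁ + ⋯ + ρₖ required by `x = p`, `alias`, `cast` or `endlft`. An `endlft α` makes one transfer for each variable, with left side τ[now/α]. The place ⋆y is represented by the first component of y. Fig. 3 gives the translation.

| Source | Target |
|---|---|
| a transfer | Choose representations of ρ₁, …, ρₖ by `_`. Assume that all m + k old and new representations agree pairwise, each also with itself. Bind the new ones. |
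| `drop x` | Assume that x is resolved. |
| `x = mkref y` | `x = [y]` |
| `z = (x := y)` | Bind z to the first component of x, then replace that component by y. |
| `x = peek y` | `x = _` |
| `newlft α` | Nothing. |
| anything else | Unchanged, with lifetimes erased. |

**Fig. 3.** Translation rules.

The tagged translation makes two additions. It threads an integer counter through calls, and `mkref` takes its tag from this counter. Before the transfer of `alias(x = p)`, it compares the surfaces of x and p and goes to **AliasFail** if they differ.

In Fig. 1, the representations just before `endlft β` are now x = [b, c], y = [0, b] and z = [0, c]. Ending β makes the two entries of y share a date, so self-agreement forces b = 0. Hence v = 0, and the failure is found.

**Remark 1.** Tightness cannot simply be omitted. Without it, one could take y : mut_β(Chain) with lender x = [b] and store in₂ x into y. Ending β would then assume b = in₂[b]. This has no finite solution, so a later `fail` would be missed.

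### 4.3 Soundness and Completeness

**Theorem 2.** Let P be a well-typed program.

1. *(Soundness)* If P can reach **Fail**, so can T(P) and T♯(P).
2. *(Completeness)* If P contains no `peek` and T(P) can reach **Fail**, then P can reach **Fail** or **AliasFail**.
3. *(Exactness with tags)* If P contains no `peek`, then P and T♯(P) can reach exactly the same failure states.

We outline the proof here and give it in Appendix B. For soundness, we fix a finite source run and let each guess be the actual content of the cell at its date.

For completeness, the guesses are arbitrary and some may be wrong. We add up the signed weights of the wrong positions whose dates fall within the run. Every step preserves this sum, so it stays zero. At the end of the run all contributing weights are positive. Hence no position that the program can then read is wrong.

Proposition 1 and Theorem 2 give the following replacement for [11, Thm. 2].

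**Corollary 1.** Under the conventions of Section 3.3, every well-typed BFO program, including one with recursive calls, has a sound translation in which each BFO reference type is represented by at most three integers. Suppose moreover that all its reads are typed at positive ownership and that it cannot reach **AliasFail**. Then it can reach **Fail** if and only if its translation can.

## 5 Type Inference

The translation needs a typing. For non-recursive data, one can be found by linear programming.

**Theorem 3.** Fix d. Consider programs annotated with finite shapes, written as trees, in which references are nested at most d deep. Suppose that all lifetime environments and lifetime arguments are given. One can decide in polynomial time whether inserting casts makes such a program well typed, and compute a typing if so.

Functions may be recursive, and the ownership in their signatures is inferred. The proof is in Appendix D.

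## 6 Related Work

The closest work is BFO [11]. We take from it the combination of fractions, lifetimes and alias annotations. Its conclusion also suggests separate borrowed, current and lent content types for nested references. Our entries generalize that suggestion.

RustHorn [10] introduced prophecies for mutable borrows and their resolution on release. It proves a translation into Horn clauses sound and complete for a core of Rust with recursive types. In that calculus a lender is frozen, and aliases cannot be merged to regain write access. It has two features that we do not treat: pointers to fields and freely copyable shared references. RustHornBelt [9] and Thrust [12] develop sound prophecy-based verification for Rust.

Prophecy variables go back to Abadi and Lamport [1]. Reading their values off a given execution is also the approach of Jung et al. [6]. Subtracting a prophesied quantity from a current one appears in the resource analysis of Lian and Wang [7].

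ConSORT [14] and its extension to nested arrays [4] put fractions at every level of a reference type, without borrowing. Marshall and Orchard [8] split and rejoin fractional borrows. Chen, Long and Xie [3] make lenders first-class values. Ho, Boisseau and Fromherz [5] separate the current and promised types of a borrow. These last three works prove type soundness rather than completeness of a verification translation.

Our inference procedure follows Suenaga and Kobayashi [13] in reducing fractional ownership to linear constraints. The condition that zero outer ownership forces zero inner ownership is also used by ConSORT.

## 7 Conclusion and Future Work

Dating fractions and prophecies gives a sound translation for fractional borrowing with nested references and recursion. For programs whose reads are owned, the tagged translation preserves and reflects both kinds of failure. The ownership invariant and completeness both follow from conservation of a signed sum.

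We have not implemented the translation. Cyclic heaps, inference for recursive shapes and inference of lifetimes remain open.

## Appendix A. Proof of the Ownership Invariant (Theorem 1)

Fix a run C₀ → ⋯ → C_N of a well-typed program, with heaps H₀, …, H_N. Put H_{N+1} = H_N. We call Cₙ → Cₙ₊₁ *step n*.

Erasing ownership from a typing gives a simple typing, and cells are never freed. Hence each cell keeps its shape, all values have their declared shapes, and execution does not get stuck.

### A.1 Holdings and Snapshots

Each execution of `newlft` creates a fresh lifetime *instance*, and a call passes instances to its parameters. A lifetime variable of a frame is read as the instance it denotes.

Put end(α) = n + 1 if step n ends α, and end(α) = N + 1 if no step does. Put end(now) = 0. An instance already created is *live* at time n if end(α) > n.

**Lemma 1.** The lifetimes in the environment of a frame are live. If s ≤ t there, then end(s) ≤ end(t). When a frame ends α, no other frame mentions α.

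*Proof.* An instance can be ended only by the frame that created it. That frame is then on top of the stack, and the other frames were suspended before the instance existed. This gives the first and last claims.

For the order, let s < t be lifetimes.

- If t is local, it can end only when it is minimal, hence only after s.
- If t is a parameter and s is local, then t cannot end before the frame returns. The frame cannot return before s ends.
- If both are parameters, the corresponding non-strict inequality holds in the caller. We conclude by induction on the stack depth. ∎

The *holdings* at time n are pairs (τ, v) of a type and a value. There is one for each typed variable of each frame. There is also one *discarded* holding for each `drop` executed so far.

When α ends, each discarded type is *pruned*. We delete its slices whose negative entry is dated α, and replace α by now in what remains. A representation is pruned by deleting the corresponding components.

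**Lemma 2.** The type of every holding mentions only live lifetimes, and its entries dated now are positive. When α ends, the positive entry of each deleted slice is dated now or α, and the content of each surviving slice does not mention α.

*Proof.* For variables, use well-formedness and Lemma 1.

For discarded types, use induction on time. We also maintain that each slice {(s, q, ρ), (β, −q, ρ)} satisfies end(s) ≤ end(β) ≤ end(γ) for all γ in ρ. This holds at the `drop` by Lemma 1.

Let step n end α. Every other live lifetime has end greater than n + 1. If β = α, the first inequality gives s ∈ {now, α}. If β ≠ α, the second shows that α does not occur in ρ. Thus the only surviving entries whose date changes are singles and positive entries of slices. All the invariants are preserved. ∎

For the rest of A.1 and in A.2, assume that H₀, …, H_N are acyclic. The *snapshot* Sₖ(τ, v) is the representation defined homomorphically on integers, pairs and injections, and by

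$$S_k(\mathrm{ref}[(t_i,q_i,\tau_i)]_i,\;a)=[\,S_{k_i}(\tau_i,H_{k_i}(a))\,]_i,\qquad k_i=\max(k,\mathrm{end}(t_i)).$$

In the tagged translation this tuple has tag a. We say that the i-th entry *visits a at time kᵢ*. Snapshots are finite, because times never decrease along a walk, they are at most N + 1, and each heap is finite and acyclic.

Along a position, the time is the maximum of k and the ends of the effective dates met so far. This gives:

> **(Tr)** For fixed k and v, the trace of a position determines whether it is defined in the snapshot and, if so, the surface there. For an entry position, it also determines the cell and time visited.

An entry position is *counted* at time n if it is defined in Sₙ(τ, v) and visits its cell at a time at most N. It is *wrong* in a representation w if it is undefined in w, or if its surfaces in w and in the snapshot differ. Writing δₐ for the unit vector of address a, define

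$$O_n(\tau,v)=\sum_{\pi\text{ counted}}\mathrm{weight}(\pi)\,\delta_{\mathrm{cell}(\pi)},\qquad
\mathrm{Err}_n(\tau,v,w)=\sum_{\pi\text{ counted and wrong}}\mathrm{weight}(\pi).$$

A lifetime that is live at time N has end N + 1. By Lemma 2 we therefore have:

> **(Pos)** At time N, the counted positions of a holding are exactly its current entry positions that are defined in the snapshot. Their weights are positive.

### A.2 Auxiliary Lemmas

**Lemma 3 (Transfer).** Let Σ τᵢ ≡ Σ ρⱼ, and let v be a value of their common shape at time n. The types need not be well formed.

1. The snapshots of v at all these types agree pairwise.
2. Σ Oₙ(τᵢ, v) = Σ Oₙ(ρⱼ, v).
3. If representations wᵢ and w′ⱼ agree pairwise, each also with itself, then Σ Errₙ(τᵢ, v, wᵢ) = Σ Errₙ(ρⱼ, v, w′ⱼ).

*Proof.* Claim 1 follows from (Tr). For claim 2, group positions by their trace u. By (Tr), u determines whether a position is counted and which cell it visits. By Definition 1, u has the same total weight on both sides. For claim 3, (Ag) and (Tr) show that u also determines whether a position is wrong. ∎

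**Lemma 4 (Passage of time).** Let n < N, and let τ mention only lifetimes live at time n. Suppose that Hₙ and Hₙ₊₁ coincide on the cells visited at time n by current positions of (τ, v). Then S, O and Err for (τ, v) have the same values at times n and n + 1. If step n ends α, their values at time n + 1 are also unchanged when τ is replaced by τ[now/α].

*Proof.* By induction along a current position, the two snapshots read the same contents. They do so at times n and n + 1, both of which are counted.

At the first entry with a date t ≠ now, we have end(t) ≥ n + 1. So max(n, end(t)) = max(n + 1, end(t)), and the computations coincide from there on.

For the last claim, max(k, end(α)) = k for every k ≥ n + 1. ∎

**Lemma 5 (Pruning).** Let step n end α. Let (τ, v) be a discarded holding with pruned type τ′.

1. Sₙ₊₁(τ′, v) is the pruning of Sₙ(τ, v). Each deleted slice has equal components in Sₙ(τ, v).
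2. Oₙ₊₁(τ′, v) = Oₙ(τ, v).
3. If w is resolved, its pruning w′ is resolved, and Errₙ₊₁(τ′, v, w′) = Errₙ(τ, v, w).

*Proof.* By Lemma 4, we may pass to time n + 1 and the type τ[now/α]. By Lemma 2, each deleted slice then has the form (now, q, ρ), (now, −q, ρ).

The positions through these two entries correspond bijectively. Corresponding positions visit the same cells at the same times and have opposite weights. This gives claims 1 and 2.

If w is resolved, the slice is either absent from w or has equal components. So corresponding positions are wrong together, and their contributions cancel. Deleting components of a reference changes no surface at a surviving position. By Lemma 2, the contents of surviving slices are unchanged. This gives claim 3. ∎

### A.3 Main Proof

We prove the following statement by induction on N. It implies Theorem 1 because current positions have positive weights.

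> **(Own)** The heaps of the run are acyclic. For each a ∈ dom H_N, the current entry positions of all holdings at time N that visit a have total weight exactly 1.

Holdings and current positions at time n do not depend on later steps. The induction hypothesis therefore gives (Own) at every time n < N.

Suppose that step n is an exchange through x on a cell a. The first entry of x has weight 1. Hence:

> **(Ex)** No other current position of any holding at time n visits a.

*Acyclicity.* Allocation creates no cycle. An exchange on a cell a of content shape σ creates one only if a is reachable from the stored value. Every reference on such an access path has ref σ as a subtree of its shape. Following the path, tightness supplies an entry dated now at each reference. This yields a current position of the stored value that visits a, contradicting (Ex).

Thus H_N is acyclic, and A.2 applies.

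*Conservation.* We show by induction on n ≤ N that the sum of Oₙ over all holdings is $\sum_{a\in\mathrm{dom}\,H_n}\delta_a$. Both sides are zero at n = 0. For q > 0 we have

$$O_n(\mathrm{ref}[(\mathsf{now},q,\tau),E],a)=q\,\delta_a+O_n(\tau,H_n(a))+O_n(\mathrm{ref}[E],a).\tag{1}$$

Unless step n is an exchange, Lemma 4 first moves every existing holding to time n + 1.

**Case `x = p`, `alias` or `cast`.** Apply Lemma 3(2), using (1) if the place is ⋆y. For `alias`, the two values are equal because the step does not fail.

**Case `endlft`.** Apply Lemmas 4 and 3(2) to the variables of the top frame. Apply Lemma 5(2) to discarded holdings. The other frames do not mention the lifetime.

**Case `mkref`.** By (1), the sum grows by δₐ for the new cell a.

**Case exchange.** Use the notation of Fig. 2. Let u be the old content and v the stored value. By (1), x and y contribute

$$\delta_a+O_n(\tau,u)+O_n(\mathrm{ref}[E],a)+O_n(\rho,v).$$

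After the step, x and z contribute the same expression at time n + 1. By (Ex), Lemma 4 applies to the last three terms and to every other holding.

**Remaining cases.** These move holdings, assemble or disassemble pairs and injections, or create integers. The sum is unchanged.

Taking n = N and using (Pos) gives (Own). ∎

## Appendix B. Proof of Soundness and Completeness (Theorem 2)

We treat both translations together. The target code for one source step is regarded as one target step. Its auxiliary functions may block but never fail.

A source run and a target run *match* if they have the same length, pass through corresponding program points and read the same inputs. In matching runs, the counter of the tagged translation equals the next source address.

### B.1 From Source Runs to Target Runs

**Lemma 6.** For every discarded holding (τ, v) at time n ≤ N, the snapshot Sₙ(τ, v) is resolved.

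*Proof.* Use downward induction on n. At time N, every heap consulted equals H_N. The two entries of a slice have the same cell and content type, so their components are equal.

If step n ends no lifetime, the snapshot is unchanged by Lemma 4, using (Ex) for an exchange. If it ends a lifetime, apply Lemma 5(1). The deleted slices have equal components, and the surviving ones do by the induction hypothesis. ∎

**Lemma 7 (Simulation).** Every source run has a matching target run in which, at each time n, each variable with holding (τ, v) is bound to Sₙ(τ, v).

*Proof.* Use induction on n. By Lemma 4 and (Ex), variables not involved in step n keep their snapshots.

**Transfers.** Choose the snapshots at time n + 1 as the new representations. By Lemma 4, the old representations are also snapshots at that time, at type τ[now/α] in the case of `endlft α`. They are all snapshots of one value, so the assumptions hold by Lemma 3(1). For the same reason, the tagged comparison in `alias` succeeds.

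**Case `drop`.** The assumption holds by Lemmas 4 and 6.

**Cases `mkref` and exchange.** By Lemma 4 and (Ex), the snapshots of the stored value, the old content and the remaining entries are unchanged. The target code assembles them into the required snapshots.

**Case `peek`.** Choose the integer actually read.

**Remaining cases.** Snapshots commute with integers, pairs and injections. Hence the target performs the same operation and takes the same branch. ∎

### B.2 From Target Runs to Source Runs

Consider matching runs of a program without `peek`. Give each discarded holding the representation it had when it was dropped, pruned along with its type. This representation is resolved, by the assumption at `drop` and Lemma 5(3).

**Lemma 8 (Faithfulness).** At the end of such matching runs:

1. every variable has the same surface in the source and the target;
2. no current entry position of a holding that is defined in its snapshot is wrong.

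*Proof.* Use induction on the length N. At time n, both claims depend only on the first n steps. So they hold at all times n < N.

*Claim 1.* Consider the last step. Arithmetic, inputs, pairs, injections, branches, calls and returns preserve equality of surfaces. Allocation produces the right marker. The first component of a reference that is read or exchanged has the right surface, by claim 2 at time N − 1. Finally, by (Ag), the new representations in a transfer have the same surface as the old ones.

*Claim 2.* We show that the sum of Errₙ over all holdings is zero for every n ≤ N. It is zero at n = 0. For q > 0, the counterpart of (1) is

$$\mathrm{Err}_n(\mathrm{ref}[(\mathsf{now},q,\tau),E],a,[w,\vec w])=q\,\varepsilon+\mathrm{Err}_n(\tau,H_n(a),w)+\mathrm{Err}_n(\mathrm{ref}[E],a,[\vec w]).\tag{2}$$

Here ε is 1 if w and Hₙ(a) have different surfaces, and 0 otherwise. Unless step n is an exchange, Lemma 4 first moves every existing holding to time n + 1.

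**Case `x = p`, `alias` or `cast`.** The target has passed its agreement assumptions. The source values involved are equal. Apply Lemma 3(3). If the place is ⋆y, use (2), where ε is unchanged by (Ag).

**Case `endlft`.** Apply Lemmas 4 and 3(3) to the top frame, and Lemma 5(3) to discarded holdings.

**Case `mkref`.** The new entry has ε = 0, by claim 1 at time n. By (2), the sum is unchanged.

**Case exchange.** Before the step, ε = 0 by claim 2 at time n. After the step, ε = 0 by claim 1 for the stored variable. The other terms of (2), and the term of the stored variable, are only rearranged. By (Ex) and Lemma 4, they keep their values, as do the terms of all other holdings.

**Remaining cases.** These move holdings, create integers, or assemble or disassemble pairs and injections on both sides. In `case`, both runs take the same branch. The sum is unchanged.

The sum is therefore zero at time N. By (Pos), all its terms are positive, so it has no terms. ∎

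### B.3 Main Proof

*Part 1.* Apply Lemma 7 to a source run that stops at `fail`. The matching target run also stops at `fail`.

*Part 2.* Take a run of T(P) that stops at `fail`. We build a matching source run step by step, copying the inputs. By Lemma 8(1) for the prefixes built so far, the source takes the same branch at every `ifz` and `case`. The construction can be interrupted only by a false alias annotation, and then P reaches **AliasFail**. Otherwise P reaches the same `fail`.

*Part 3.* With tags, the surface of a source value is the value itself. By Lemma 8(1), the alias tests therefore have the same outcome at the end of any pair of matching runs.

Consequently the construction of part 2 is never interrupted, and every run of T♯(P) has a matching source run. By Lemma 7, every source run has a matching run of T♯(P). Matching runs can step to the same failure states. ∎

## Appendix C. Proof of the Embedding (Proposition 1)

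The image of ref(α, r; β, s) has weights r·now + s·β − (r+s)·α. We go through the rules of BFO.

*Addition.* BFO has two rules for adding reference types. Sharing adds r and s componentwise at fixed α and β. It is balanced by linearity. Borrowing splits ref(α, r+s) into ref(α, r; β, s) and ref(β, s). It is balanced because

$$(r+s)(\mathsf{now}-\alpha)=\bigl(r\cdot\mathsf{now}+s\cdot\beta-(r+s)\cdot\alpha\bigr)+s(\mathsf{now}-\beta).$$

Thus its `let` and `alias` rules are instances of ours.

*Disposal.* Well-formedness in BFO gives β < α when s > 0. We can therefore cast the image to the two slices

{(now, r, int), (α, −r, int)} and {(β, s, int), (α, −s, int)},

omitting zero slices, and drop it. The variable rule of BFO becomes a sequence of splits, such drops and a return.

*Allocation.* To allocate at lifetime α, split own(int) into mut_α(int) and lent_α(int). Drop the latter, which is a single.

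*Access.* An assignment in BFO has r = 1. It becomes an exchange followed by a drop of the old integer. A read becomes `x = ⋆y` if r > 0, and `peek` otherwise. Integer operands are copied before a command consumes them.

*Lifetimes.* The `newlft` rule is unchanged. When a minimal lifetime β ends, a reference of lifetime β has lent nothing. Its weights cancel under [now/β], so it receives the type ref[] and is dropped. A type ref(α, r; β, s) becomes the image of ref(α, r+s), as in BFO.

*Functions.* A BFO signature gives each argument a type before and after the call. The elaborated function takes a tuple of arguments and returns them with its result. The caller rebinds them to these unchanged values. The call rule of BFO implies that the lifetime substitution is monotone.

Arithmetic, conditionals and `fail` are unchanged. The inserted commands affect neither the heap nor any test, so the reachable failure states are the same. ∎

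## Appendix D. Proof of Type Inference (Theorem 3)

Let ℓ bound the size of the lifetime environments. Tightness always holds, because shapes are finite.

*Normal forms.* For types of the same shape, let τ ⊔ τ′ concatenate the entry lists of corresponding outermost references. Then τ ⊔ τ′ ≡ τ + τ′. Two entries (t, q, τ) and (t, q′, τ′) of the same sign can therefore be merged into (t, q+q′, τ ⊔ τ′).

Merging from the root downward makes each well-formed type equivalent under ≡ to a *reduced* one. A reduced type has at most one entry per date and sign at each reference, with the entry dated now first.

In a settled type, we instead merge singles with the same date and slices with the same pair of dates. We reduce the contents of slices and treat the contents of singles recursively. The result is still settled.

Each normal form is an instance of a template containing all its permitted entries, with fixed signs and unknown magnitudes at least 0. The two halves of a slice share their unknowns. Magnitude 0 means that an entry is absent, and we require:

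> **(Z)** Every entry below an entry of magnitude 0 has magnitude 0.

A template for shape σ has size at most $|\sigma|(\ell+2)^{O(d)}$. Under (Z), the function W of an instance is linear in the unknowns.

*Constraints.* Insert a cast of every variable before each command, branch and return. Consecutive casts compose, so this loses no typings.

Use reduced templates for signatures and all freely chosen types, except that an operand of `drop` gets a settled template. Call arguments and returned variables take their types from the signatures. The remaining types are determined by the rules.

Any typing can be brought into this form, for the following reasons.

- Type constructors and lifetime instantiation respect ≡.
- So does [now/α]. Each new effective date is the last old effective date so far outside {now, α}, or now if there is none. Thus the new trace depends only on the old one.
- The operand of an exchange has just one entry dated now, so its coefficient remains 1.
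- Merging other entries dated now into the place ⋆y adds the same summand to both sides of its balance.

We obtain polynomially many linear equations in nonnegative unknowns, including the coefficient 1 required by each exchange. In addition we have (Z), and the requirement that the first magnitude of y be positive wherever ⋆y is used.

*Solving.* Let Λ be the linear system without these last two requirements. Use linear programming to find the unknowns that vanish in every solution of Λ. Add equations setting all unknowns below them to zero, and repeat until nothing changes. There are polynomially many rounds, and no solution satisfying (Z) is lost.

Reject if Λ is infeasible or if an unknown required to be positive vanishes in all its solutions. Otherwise choose, for each unknown that can be positive, a solution in which it is positive. Take the average of these solutions, or the zero solution if there is no such unknown.

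The result vanishes exactly on the unknowns that vanish in every solution. It therefore satisfies (Z) and the positivity requirements, and gives a typing. ∎
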